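\documentclass[12pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\oracle}{\mathsf{Alg}}
\newcommand{\Xpol}{X_{\mathsf{pol}}}
\newcommand{\smax}{s_{\max}}

\begin{document}

\title{A Short Proof of the Approximability of General Linear-Parametric Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a linear-multi-parametric optimization problem, the value of each solution is an affine function of $p$~parameters that range over a polyhedron.
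An approximation set contains a near-optimal solution for every choice of the parameters.
Nemesch, Ruzika, Thielen, and Wittmann recently proved that, for fixed~$p$ and non-negative solution values, an $\alpha$-approximation algorithm for the non-parametric problem yields a $(1+\varepsilon)\alpha$-approximation set in polynomial time.
The polyhedron is arbitrary, and the affine functions may have negative coefficients.
Their proof homogenizes the parameter set, reduces the resulting cone to a polytope, and triangulates this polytope.
We prove the theorem without these constructions.
By Farkas' lemma, the value of a solution is a non-negative combination of at most $p+1$ slack functions of the parameter set.
We round the multipliers to powers of $1+\varepsilon$ and observe that the algorithm never keeps two solutions with the same rounded multipliers.
An unbounded parameter set is simply intersected with a large box.
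We also give a short, explicit proof of the accompanying non-approximability result for maximization problems.
\end{abstract}

\section{Introduction}

The costs in an optimization model often depend on quantities that become known only later.
\emph{Parametric optimization} prepares for this by computing, in advance, a good solution for every value these quantities can take.
This article concerns the case in which the dependency is affine and affects only the objective.

\begin{definition}\label{def:problem}
An instance $\Pi=(\Lambda,X,f)$ of a \emph{(linear-)$p$-parametric optimization problem} consists of
\begin{itemize}
\item a non-empty \emph{parameter set} $\Lambda=\{\lambda\in\R^p: Q\lambda\geq d\}$ with $Q\in\Q^{m\times p}$, $d\in\Q^m$, $m\geq1$,
\item a set~$X$ of \emph{feasible solutions}, and
\item a function $f\colon X\to\R^{p+1}$.
\end{itemize}
For $\lambda\in\Lambda$, the non-parametric problem~$\Pi(\lambda)$ is to minimize (or maximize)
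\[
F_\lambda(x)\coloneqq\sum_{i=1}^p\lambda_i f_i(x)+f_{p+1}(x)
\]
over $x\in X$. Its optimal value is denoted by~$F^*(\lambda)$.
\end{definition}

A set $S\subseteq X$ is a \emph{$\gamma$-approximation set} if, for every $\lambda\in\Lambda$, some $x\in S$ satisfies $F_\lambda(x)\leq\gamma F^*(\lambda)$.
For maximization, the inequality is reversed.
For $\gamma=1$, we speak of an \emph{optimal solution set}.
We consider minimization unless stated otherwise.

\medskip

Murty~\cite{murty} and Carstensen~\cite{carstensen} show that optimal solution sets can be exponentially large already for $p=1$, which motivates approximation.
General approximation algorithms are due to Bazgan et al.~\cite{bazgan} for one parameter and to Helfrich et al.~\cite{helfrich22} for any fixed number of parameters.
In multi-objective optimization, the corresponding objects are the convex approximation sets of Diakonikolas and Yannakakis~\cite{dy}.
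Adaptive algorithms for these are given by Helfrich et al.~\cite{helfrich25} and by Nemesch et al.~\cite{inner}.
The latter bound the number of iterations by means of the logarithmic grid of Papadimitriou and Yannakakis~\cite{py}.
Up to reformulation, these algorithms require $\Lambda=\R^p_{\geq0}$ and $f\geq0$.
Further literature is surveyed in~\cite{survey}.

Nemesch, Ruzika, Thielen, and Wittmann~\cite{source} replace both requirements by the single condition that $F_\lambda(x)\geq0$ on~$\Lambda$.
Their algorithm is an approximate version of an exact method that goes back to Fern\'andez-Baca and Srinivasan~\cite{fbs} and is closely related to the dual Benson algorithm~\cite{els,csirmaz}.
Their main result, restated as Theorem~\ref{thm:main} below, is that it turns an $\alpha$-approximation algorithm for~$\Pi(\lambda)$ into a $(1+\varepsilon)\alpha$-approximation algorithm for~$\Pi$.
We know of no proof of this result other than theirs.

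\section{Our Contribution}

We give a simpler proof of Theorem~\ref{thm:main}.
The algorithm for bounded parameter sets is the one from~\cite{source}.
We replace the two substantial parts of the analysis.

The first part is the bound on the number of solutions that the algorithm collects.
In~\cite{source}, the parameter set is triangulated, and a separate grid is built for each simplex from the values of the solutions at its vertices.
The simplices are then counted by combining the upper bound theorem with a bound on the size of triangulations.
We work directly with the inequalities that define~$\Lambda$ and round Farkas multipliers (Lemma~\ref{lem:classes}).
Two solutions with the same rounded multipliers approximate each other on \emph{all} of~$\Lambda$.
Hence, $\Lambda$ need not be subdivided, and it need not have any vertices.

The second part is the treatment of unbounded parameter sets.
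In~\cite{source}, this takes a homogenization, a limit argument, a dual cone, and separate constructions for pointed and non-pointed cones.
It also requires extending the oracle to directions at infinity, for which the proof is sketched there.
We intersect~$\Lambda$ with a box (Lemma~\ref{lem:box}) and leave the objective and the oracle unchanged.

The complete proof consists of Sections~\ref{sec:basic}, \ref{sec:algo}, and~\ref{sec:box}.
It relies only on Farkas' lemma, the existence of basic solutions, and Cramer's rule.
Section~\ref{sec:exact}, on exact solving, can be skipped.
Independently, Section~\ref{sec:max} reproves the non-approximability theorem of~\cite{source} with an explicit linear program.
The appendices refine the polynomials in Theorem~\ref{thm:main}.

Several ideas are borrowed.
Logarithmic rounding is from~\cite{py}, and charging the iterations of an adaptive algorithm to rounding classes is from~\cite{inner,source}.
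Our correctness proof is the convexity argument of~\cite{source} in condensed form.
Rounded Farkas multipliers also appear in a counting argument of Rothvo\ss~\cite{rothvoss} for extended formulations, and bounding boxes are a standard device in linear programming~\cite{schrijver}.
Our contribution is the observation that these last two tools make the geometric constructions of~\cite{source} unnecessary.

\section{Preliminaries}

We follow the notation of~\cite{source}.
In particular, $\langle\cdot\rangle$ is the binary encoding length.
We call a rational number an \emph{$L$-bit number} if its numerator and denominator have absolute value at most~$2^L$.
The rows of~$Q$ are $q_1^\T,\ldots,q_m^\T$, and the \emph{slack functions} of~$\Lambda$ are
\[
\sigma_0(\lambda)\coloneqq1\qquad\text{and}\qquad\sigma_i(\lambda)\coloneqq q_i^\T\lambda-d_i\quad(i=1,\ldots,m).
\]
All of them are non-negative on~$\Lambda$.

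\subsection{Assumptions}

Let $\Xpol\subseteq X$ be the finite set of solutions whose encoding length is at most a fixed polynomial in~$\langle\Pi\rangle$.
We make the assumptions of~\cite{source}, except that $\Lambda$ need not be full-dimensional and its description may be redundant.

\begin{assumption}\label{ass}
Every instance~$\Pi$ satisfies the following:
\begin{enumerate}[label=(\alph*)]
\item The function~$f$ can be evaluated in polynomial time, and $\Xpol$ is an optimal solution set.
\item The number~$p$ is a constant.
\item If the accuracy~$\varepsilon$ is positive, then $F_\lambda(x)\geq0$ for all $\lambda\in\Lambda$ and $x\in X$.
\item There is an oracle~$\oracle_\alpha$ that, given $\lambda\in\Lambda$, returns some $x\in\Xpol$ with $F_\lambda(x)\leq\alpha F^*(\lambda)$, where $\alpha\geq1$.
For maximization, $0<\alpha\leq1$ and the inequality is reversed.
\end{enumerate}
\end{assumption}

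By~(a), we can fix a positive integer $L\in\bigO(\poly\langle\Pi\rangle)$ such that the entries of~$Q$, of~$d$, and of~$f(x)$ for all $x\in\Xpol$ are $L$-bit numbers.
Constants hidden by~$\bigO$ may depend on~$p$.
We state bounds for $\varepsilon\leq1$; for larger~$\varepsilon$, the bounds for $\varepsilon=1$ apply.

\begin{theorem}[cf.\ {\cite[Theorems~1, 4, and~5 and Section~5]{source}}]\label{thm:main}
Under Assumption~\ref{ass}, for every $\varepsilon>0$, a $(1+\varepsilon)\alpha$-approximation set of cardinality $\bigO((mL/\varepsilon)^{p+1})$ can be computed in time polynomial in $\langle\Pi,\varepsilon,\alpha\rangle$ and~$\varepsilon^{-1}$, where each call to~$\oracle_\alpha$ counts as one step.
For maximization and $0<\varepsilon<1$, the same holds with the factor $(1-\varepsilon)\alpha$.
\end{theorem}

Applying the theorem with accuracy~$\varepsilon/3$ and $\alpha=1\pm\varepsilon/3$ turns an (F)PTAS for the non-parametric problem into a parametric (F)PTAS.

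\subsection{Basic Solutions}\label{sec:basic}

We need two textbook facts.
The first is the affine form of \emph{Farkas' lemma}~\cite[Chapter~7]{schrijver}: an affine function that is non-negative on the non-empty polyhedron~$\Lambda$ equals $\sum_{i=0}^m y_i\sigma_i$ for some $y\geq0$.
The second is the usual size estimate for basic solutions.

\begin{lemma}\label{lem:basic}
Let the entries of the matrix~$A$ and the vector~$b$ be $\ell$-bit numbers, $\ell\geq1$.
\begin{enumerate}[label=(\alph*)]
\item If the system $Ay=b$, $y\geq0$ has $n$~equations and is feasible, then it has a solution with at most~$n$ non-zero entries, all of which lie in $[2^{-2n^2\ell},2^{2n^2\ell}]$.
\item If the system $Ay\geq b$ has $n$~variables and is feasible, then it has a solution with $\|y\|_\infty\leq2^{2n^2\ell}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both systems have a basic solution, i.e., one whose non-zero entries are obtained from a non-singular square subsystem of $Ay=b$~\cite[Chapters~7 and~8]{schrijver}.
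This subsystem has order at most~$n$.
By Cramer's rule, each non-zero entry is a quotient of two determinants of that order with $\ell$-bit entries.
Such a determinant has absolute value at most $n!\,2^{n\ell}\leq2^{n^2\ell}$.
If it is non-zero, its absolute value is at least $2^{-n^2\ell}$, since multiplying it by the denominators of all entries gives an integer.
\end{proof}

\section{The Parametric Approximation Algorithm}\label{sec:algo}

In this section, the algorithm is run on a polytope~$\Lambda$.
For a finite non-empty set $S\subseteq X$, let $F^S(\lambda)\coloneqq\min_{x\in S}F_\lambda(x)$.
The \emph{cell} of $x\in S$ is the polytope
\[
\Lambda_S(x)\coloneqq\{\lambda\in\Lambda: F_\lambda(x)\leq F_\lambda(x')\text{ for all }x'\in S\},
\]
on which $x$ is a best solution from~$S$.
The cells cover~$\Lambda$.
The algorithm calls the oracle at the vertices of the cells.
It keeps an answer only if this answer beats all known solutions by a factor of more than $1+\varepsilon$.

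\begin{algorithm}[ht]
\caption{The algorithm of~\cite{source}, stated in terms of cells}\label{algo}
\begin{algorithmic}[1]
\State choose $\lambda^0\in\Lambda$, and set $V\gets\{\lambda^0\}$ and $S\gets\{\oracle_\alpha(\lambda^0)\}$
\While{some cell $\Lambda_S(x)$ with $x\in S$ has a vertex $v\notin V$}
    \State $V\gets V\cup\{v\}$ and $x'\gets\oracle_\alpha(v)$
    \State \textbf{if} $(1+\varepsilon)F_v(x')<F^S(v)$ \textbf{then} $S\gets S\cup\{x'\}$
\EndWhile
\State \Return $S$
\end{algorithmic}
\end{algorithm}

In~\cite{source}, the loop runs over the vertices of the polyhedron $\{(\lambda,z)\in\Lambda\times\R: z\leq F^S(\lambda)\}$.
These are exactly the points $(v,F^S(v))$ where $v$ is a vertex of a cell, so the two descriptions agree.

\begin{theorem}\label{thm:correct}
For all $\varepsilon\geq0$ and $\alpha\geq1$, Algorithm~\ref{algo} terminates and returns a $(1+\varepsilon)\alpha$-approximation set.
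\end{theorem}
\begin{proof}
A solution that is already in~$S$ fails the test in Step~4.
Since $\Xpol$ is finite and each~$S$ gives rise to finitely many vertices, the algorithm terminates.

Let $\gamma\coloneqq(1+\varepsilon)\alpha$.
Once the answer~$x'$ at a point~$v$ has been processed, we have $F^S(v)\leq(1+\varepsilon)F_v(x')\leq\gamma F^*(v)$, whether or not $x'$ was kept.
This remains true as $S$ grows.

Now consider the final set~$S$ and any $\lambda\in\Lambda$.
Choose $x\in S$ with $\lambda\in\Lambda_S(x)$, and let $x^*$ be optimal for~$\Pi(\lambda)$.
Every vertex~$v$ of~$\Lambda_S(x)$ is in~$V$, so
\[
F_v(x)=F^S(v)\leq\gamma F^*(v)\leq\gamma F_v(x^*).
\]
The two outer terms are affine in~$v$, and $\lambda$ is a convex combination of these vertices.
Thus, $F_\lambda(x)\leq\gamma F_\lambda(x^*)=\gamma F^*(\lambda)$.
\end{proof}

Let $\smax$ be the final cardinality of~$S$.

\begin{lemma}\label{lem:time}
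Algorithm~\ref{algo} runs in time polynomial in $\langle\Pi,\varepsilon\rangle$ and~$\smax$, where each oracle call counts as one step.
\end{lemma}
\begin{proof}
At most~$\smax^2$ cells occur during the run, each defined by at most $\smax+m$ inequalities.
The vertices of a cell can be listed by trying all choices of~$p$ tight inequalities, and they have encoding length~$\bigO(L)$.
A starting point~$\lambda^0$ is found in the same way.
\end{proof}

It remains to bound~$\smax$.

\subsection{The Exact Case}\label{sec:exact}

For completeness, we include the face counting argument for the exact case (cf.\ Csirmaz~\cite{csirmaz}).
Together with Lemma~\ref{lem:time}, it shows that the algorithm is output-polynomial.
We do not rederive the finer operation count that~\cite{source} gives for this case.

\begin{proposition}\label{prop:exact}
If $\varepsilon=0$ and $\alpha=1$, then $\smax\leq|S^*|\,(|S^*|+m)^p$ for every finite optimal solution set~$S^*$.
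\end{proposition}
\begin{proof}
Suppose that $x$ enters~$S$ after an oracle call at~$v$, and choose $x^*\in S^*$ that is optimal at~$v$.
The affine function $\lambda\mapsto F_\lambda(x)-F_\lambda(x^*)$ is non-negative on~$\Lambda_{S^*}(x^*)$.
Its zeros in this cell form a face that contains~$v$, and $x$ is optimal on the whole face.
No later insertion can take place at a point of this face, so distinct members of~$S$ yield distinct faces.
Each of the~$|S^*|$ cells has at most $(|S^*|+m)^p$ non-empty faces, because a face is determined by at most~$p$ tight inequalities.
\end{proof}

\subsection{The Approximation Case}

\begin{theorem}\label{thm:size}
For $\varepsilon>0$, every run of Algorithm~\ref{algo} satisfies $\smax\in\bigO((mL/\varepsilon)^{p+1})$.
\end{theorem}

Since $m\leq\langle\Pi\rangle$, this bound is of the form $\poly(\langle\Pi\rangle,\varepsilon^{-1})^{p+1}$.
It therefore implies the bound $\bigO(m^{\lfloor p/2\rfloor\lceil p/2\rceil}\cdot\poly(\langle\Pi\rangle,\varepsilon^{-1})^{p+1})$ of~\cite[Theorem~5]{source}.

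Rounding the entries of~$f(x)$ does not prove the theorem, because positive and negative terms in~$F_\lambda(x)$ can cancel.
The remedy is to express~$F_\lambda(x)$ through slack functions.
On $\Lambda=[0,1]$, for example, we write $5-3\lambda$ as $2+3(1-\lambda)$, where no cancellation occurs.

\begin{lemma}\label{lem:classes}
Let $\varepsilon>0$, and let $\Lambda$ be bounded or unbounded.
Then $\Xpol$ can be partitioned into $\bigO((mL/\varepsilon)^{p+1})$ classes such that any $x,x'$ in the same class satisfy
\[
F_\lambda(x)\leq(1+\varepsilon)F_\lambda(x')\qquad\text{for all }\lambda\in\Lambda.
\]
\end{lemma}
\begin{proof}
Let $x\in\Xpol$.
By Farkas' lemma, there is a vector $y\geq0$ with
\begin{equation}\label{eq:farkas}
F_\lambda(x)=\sum_{i=0}^m y_i\,\sigma_i(\lambda)\qquad\text{for all }\lambda\in\R^p.
\end{equation}
Comparing coefficients turns~\eqref{eq:farkas} into $p+1$ linear equations for~$y$ with $L$-bit data.
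By Lemma~\ref{lem:basic}(a), we can fix a solution $y(x)\geq0$ with at most $p+1$ non-zero entries, all in $[2^{-\beta},2^\beta]$ for $\beta\coloneqq2(p+1)^2L$.
We group the solutions by their \emph{signature}
\[
\bigl\{\bigl(i,\lfloor\log_{1+\varepsilon}y_i(x)\rfloor\bigr): y_i(x)>0\bigr\}.
\]
If $x$ and~$x'$ have the same signature, then $y_i(x)\leq(1+\varepsilon)y_i(x')$ for all~$i$.
Multiplying by $\sigma_i(\lambda)\geq0$ and summing over~$i$ gives the claimed inequality.

Since $\log_2(1+\varepsilon)\geq\varepsilon$ for $\varepsilon\leq1$, at most $N\coloneqq(m+1)(2\beta/\varepsilon+2)$ different pairs occur in signatures.
A signature consists of at most $p+1$ pairs, so there are at most $(N+1)^{p+1}$ signatures.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
If $x'$ enters~$S$ at the vertex~$v$, then $(1+\varepsilon)F_v(x')<F_v(x)$ for every~$x$ that entered earlier.
Hence, $S$ contains at most one solution from each class of Lemma~\ref{lem:classes}.
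\end{proof}

\section{Truncation of the Parameter Set}\label{sec:box}

We now allow~$\Lambda$ to be unbounded, and it may contain lines.
The failure of a set~$S$ to approximate~$\Pi$ can be expressed by linear inequalities with short coefficients.
So if $S$ fails anywhere, it already fails inside a box whose size is known in advance.

\begin{lemma}\label{lem:box}
Let $\gamma>0$ be a $g$-bit number, and let
\[
R\coloneqq2^{2(p+1)^2(2L+g+1)}\qquad\text{and}\qquad\Lambda^R\coloneqq\Lambda\cap[-R,R]^p.
\]
Then $\Lambda^R\neq\emptyset$, and every $\gamma$-approximation set $S\subseteq\Xpol$ for $(\Lambda^R,X,f)$ is a $\gamma$-approximation set for~$\Pi$.
\end{lemma}
\begin{proof}
Suppose that $S\subseteq\Xpol$ fails at $\lambda\in\Lambda$, and let $x^*\in\Xpol$ be optimal for~$\Pi(\lambda)$.
Then $F_\lambda(x)>\gamma F_\lambda(x^*)$ for all $x\in S$.
Since $S$ is finite, a sufficiently large multiple $(w,\xi)$ of $(\lambda,1)$ satisfies
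\[
Qw\geq\xi d,\qquad\xi\geq1,\qquad(w,\xi)^\T\bigl(f(x)-\gamma f(x^*)\bigr)\geq1\quad\text{for all }x\in S.
\]
This system has $p+1$ variables and $(2L+g+1)$-bit data.
By Lemma~\ref{lem:basic}(b), it has a solution with $\|w\|_\infty\leq R$.
For this solution, the point $\mu\coloneqq w/\xi$ lies in~$\Lambda^R$, and $F_\mu(x)>\gamma F_\mu(x^*)\geq\gamma F^*(\mu)$ for all $x\in S$.
Thus, $S$ also fails on~$\Lambda^R$.
The same argument with $S=\emptyset$ shows that $\Lambda^R\neq\emptyset$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\gamma\coloneqq(1+\varepsilon)\alpha$,\footnote{If $\alpha$ is irrational, run the algorithm with accuracy~$\varepsilon/2$ and let $\gamma$ be a rational number between $(1+\varepsilon/2)\alpha$ and $(1+\varepsilon)\alpha$ with $\bigO(\log(2/\varepsilon)+|\log\alpha|)$ bits. Only this number of bits is needed to compute~$R$. Maximization is analogous.}
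and run Algorithm~\ref{algo} on the polytope~$\Lambda^R$.
All oracle calls are made at points of~$\Lambda$.
By Theorem~\ref{thm:correct} and Lemma~\ref{lem:box}, the output~$S$ is a $\gamma$-approximation set for~$\Pi$.
As in the proof of Theorem~\ref{thm:size}, it contains at most one solution from each class that Lemma~\ref{lem:classes} provides for~$\Lambda$.
Hence, $|S|\in\bigO((mL/\varepsilon)^{p+1})$.
Since $R$ has polynomial encoding length, Lemma~\ref{lem:time} gives the running time.

For maximization, let $\gamma\coloneqq(1-\varepsilon)\alpha$, define $F^S$ and the cells by the maximum, and use the test $(1-\varepsilon)F_v(x')>F^S(v)$ in Step~4.
The proofs of Theorem~\ref{thm:correct} and Lemma~\ref{lem:box} hold with the inequalities between objective values reversed, and with $\gamma f(x^*)-f(x)$ in the linear system.
Lemma~\ref{lem:classes} is unchanged.
If $x'$ is in the class of some $x\in S$, then $(1-\varepsilon)F_v(x')\leq(1-\varepsilon^2)F_v(x)\leq F^S(v)$, so again $x'$ is not inserted.
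\end{proof}

With $\gamma=1$, Lemma~\ref{lem:box} also extends the exact case to unbounded parameter sets.

\section{Non-Approximable Maximization Problems}\label{sec:max}

Lemma~\ref{lem:classes} uses that \emph{every} solution has non-negative value on~$\Lambda$.
For maximization, it is shown in~\cite{source} that a lower bound on the optimal value alone does not suffice.
That proof starts from the exponential instances of the earlier literature and proceeds through determinant inequalities.
We give a direct construction.

\begin{theorem}[cf.\ {\cite[Theorem~12]{source}}]\label{thm:max}
Fix $K\geq0$ and $0<\varepsilon<1$.
For each integer $k\geq1$, there is a $2$-parametric linear maximization program of encoding length $\bigO(\poly(k))$ with $F^*\geq K$ on $\Lambda=\R^2_{\geq0}$ whose $(1-\varepsilon)$-approximation sets all have at least~$2^k$ elements.
\end{theorem}

The program is a scaled form of the sawtooth description of the parabola by Yarotsky~\cite{yarotsky} and Beach et al.~\cite{beach}.
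The final step resembles the hiding set argument of Kaibel and Weltge~\cite{kw}.

\begin{proof}
Round~$K$ up to an integer, and choose a positive integer~$M$ with $(1-\varepsilon)(K+M)>K$.
Let $X$ be the polytope of all $x=(u_0,\ldots,u_k,\xi)$ with
\[
0\leq\xi\leq1\qquad\text{and}\qquad0\leq u_{j-1}\leq\min\{u_j,\,2^j\xi-u_j\}\quad(j=1,\ldots,k).
\]
These constraints imply $0\leq u_j\leq2^j\xi$ for $j=0,\ldots,k$.
Let
\[
c(x)\coloneqq2^ku_k-\sum_{j=0}^{k-1}2^ju_j\qquad\text{and}\qquad F_\lambda(x)\coloneqq K+4M\bigl(2\lambda_1u_k-\lambda_2\xi-c(x)\bigr).
\]
Since $0\in X$, we have $F^*\geq K$.
Expanding the products and telescoping yields
\begin{equation}\label{eq:saw}
\xi\,c(x)-u_k^2=u_0(\xi-u_0)+\sum_{j=1}^k(u_j-u_{j-1})(2^j\xi-u_j-u_{j-1}).
\end{equation}
The right-hand side is non-negative on~$X$.
For $\xi>0$, we obtain $2\lambda_1u_k-c(x)\leq2\lambda_1u_k-u_k^2/\xi\leq\xi\lambda_1^2$, and $\xi=0$ forces $x=0$.
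Therefore,
\begin{equation}\label{eq:low}
F_\lambda(x)\leq K\qquad\text{for all }x\in X\text{ whenever }\lambda_1^2\leq\lambda_2.
\end{equation}

For $t\in\{1,\ldots,2^k\}$, set $\xi=1$, $u_k=t$, and $u_{j-1}=\min\{u_j,2^j-u_j\}$ for $j=k,\ldots,1$.
This solution is feasible and has $u_0\in\{0,1\}$, so \eqref{eq:saw} gives $c(x)=t^2$.
Its value at $\lambda^t\coloneqq(t,t^2-\frac14)\in\Lambda$ is $K+M$.
Thus, a $(1-\varepsilon)$-approximation set must contain a solution of value greater than~$K$ at each~$\lambda^t$.

If one solution had this property at both $\lambda^s$ and~$\lambda^t$ with $s\neq t$, its value at their midpoint~$\mu$ would also exceed~$K$.
But $\mu_1^2-\mu_2=\frac14(1-(s-t)^2)\leq0$, which contradicts~\eqref{eq:low}.
\end{proof}

\section{Conclusion}

The approximability of general linear-parametric problems follows from one rounding argument, provided that it is applied to Farkas multipliers.
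For $\Lambda=\R^p_{\geq0}$, the multipliers of a solution are the entries of~$f(x)$, and the classes of Lemma~\ref{lem:classes} are the boxes of the grid from~\cite{py}.
For a general polyhedron, one only has to record in addition which of the slack functions are used.
Since Lemma~\ref{lem:classes} does not refer to an algorithm, it bounds the output of any method that keeps a solution from~$\Xpol$ only when it improves on all known ones by more than a factor $1+\varepsilon$ at some parameter vector.

\begin{thebibliography}{99}
\small

\bibitem{bazgan}
C.~Bazgan, A.~Herzel, S.~Ruzika, C.~Thielen, and D.~Vanderpooten.
An approximation algorithm for a general class of parametric optimization problems.
\emph{Journal of Combinatorial Optimization} 43 (2022), 1328--1358.

\bibitem{beach}
B.~Beach, R.~Hildebrand, and J.~Huchette.
Compact mixed-integer programming relaxations in quadratic optimization.
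arXiv:2011.08823 (2020).

\bibitem{carstensen}
P.~J. Carstensen.
Complexity of some parametric integer and network programming problems.
\emph{Mathematical Programming} 26 (1983), 64--75.

\bibitem{chazelle}
B.~Chazelle.
An optimal convex hull algorithm in any fixed dimension.
\emph{Discrete \& Computational Geometry} 10 (1993), 377--409.

\bibitem{csirmaz}
L.~Csirmaz.
Inner approximation algorithm for solving linear multiobjective optimization problems.
\emph{Optimization} 70 (2021), 1487--1511.

\bibitem{dy}
I.~Diakonikolas and M.~Yannakakis.
Succinct approximate convex Pareto curves.
\emph{Proceedings of SODA} (2008), 74--83.

\bibitem{els}
M.~Ehrgott, A.~L\"ohne, and L.~Shao.
A dual variant of Benson's ``outer approximation algorithm'' for multiple objective linear programming.
\emph{Journal of Global Optimization} 52 (2012), 757--778.

\bibitem{fbs}
D.~Fern\'andez-Baca and S.~Srinivasan.
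Constructing the minimization diagram of a two-parameter problem.
\emph{Operations Research Letters} 10 (1991), 87--93.

\bibitem{helfrich22}
S.~Helfrich, A.~Herzel, S.~Ruzika, and C.~Thielen.
An approximation algorithm for a general class of multi-parametric optimization problems.
\emph{Journal of Combinatorial Optimization} 44 (2022), 1459--1494.

\bibitem{helfrich25}
S.~Helfrich, S.~Ruzika, and C.~Thielen.
Efficiently constructing convex approximation sets in multiobjective optimization problems.
\emph{INFORMS Journal on Computing} 37 (2025), 1223--1241.

\bibitem{kw}
V.~Kaibel and S.~Weltge.
Lower bounds on the sizes of integer programs without additional variables.
\emph{Mathematical Programming} 154 (2015), 407--425.

\bibitem{murty}
K.~G. Murty.
Computational complexity of parametric linear programming.
\emph{Mathematical Programming} 19 (1980), 213--219.

\bibitem{survey}
L.~Nemesch, S.~Ruzika, C.~Thielen, and A.~Wittmann.
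A survey of exact and approximation algorithms for linear-parametric optimization problems.
\emph{Journal of Global Optimization} 93 (2025), 299--333.

\bibitem{inner}
L.~Nemesch, S.~Ruzika, C.~Thielen, and A.~Wittmann.
A polynomial-time inner approximation algorithm for multiobjective and parametric optimization.
\emph{INFORMS Journal on Computing} (2026), doi:10.1287/ijoc.2025.1308.

\bibitem{source}
L.~Nemesch, S.~Ruzika, C.~Thielen, and A.~Wittmann.
An adaptive algorithm for the approximation of general linear-parametric optimization problems.
arXiv:2606.17552 (2026).

\bibitem{py}
C.~H. Papadimitriou and M.~Yannakakis.
On the approximability of trade-offs and optimal access of web sources.
\emph{Proceedings of FOCS} (2000), 86--92.

\bibitem{rothvoss}
T.~Rothvo\ss.
Some 0/1 polytopes need exponential size extended formulations.
\emph{Mathematical Programming} 142 (2013), 255--268.

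\bibitem{schrijver}
A.~Schrijver.
\emph{Theory of Linear and Integer Programming}.
Wiley, 1986.

\bibitem{seidel}
R.~Seidel.
The upper bound theorem for polytopes: an easy proof of its asymptotic version.
\emph{Computational Geometry} 5 (1995), 115--116.

\bibitem{yarotsky}
D.~Yarotsky.
Error bounds for approximations with deep ReLU networks.
\emph{Neural Networks} 94 (2017), 103--114.

\end{thebibliography}

\appendix

\section{An Explicit Running Time Bound}

The appendices are not needed for Theorem~\ref{thm:main}.
They use that a polytope in~$\R^p$ defined by $n$~inequalities has $\bigO(n^{\lfloor p/2\rfloor})$ vertices~\cite{seidel}, and that these can be listed with $\bigO(n\log n+n^{\lfloor p/2\rfloor})$ arithmetic operations~\cite{chazelle}.

We first recover the operation count of~\cite[Theorem~4]{source}.
Let $T_{\oracle}$ bound the cost of an oracle call, including the evaluation of~$f$ on the answer.
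The additive term~$m$ below matters only if $p=1$ and the description of~$\Lambda$ is redundant.

\begin{proposition}
With $n\coloneqq\smax+m$, Algorithm~\ref{algo} can be implemented with
\[
\bigO\bigl(m+\smax\cdot n^{\lfloor p/2\rfloor}\cdot(\log n+T_{\oracle})\bigr)
\]
arithmetic operations.
\end{proposition}
\begin{proof}
We store~$V$ in a balanced search tree.
For $p=1$, we keep the current vertices in a sorted linked list.
An insertion into~$S$ deletes a contiguous run of vertices around~$v$ and creates at most two.
Hence, only $\bigO(\smax)$ vertices are ever handled.

For $p\geq2$, we work in rounds.
A round picks an unmarked $x\in S$, lists the vertices of its cell, and applies Steps~3 and~4 to those outside~$V$, using $F^S(v)=F_v(x)$.
The round ends at the first insertion.
If there is none, $x$ is marked.
There are at most~$2\smax$ rounds, each of cost $\bigO(n^{\lfloor p/2\rfloor}(\log n+T_{\oracle}))$.

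It remains to show that every vertex~$v$ of a cell is in~$V$ once all solutions are marked.
Let $S_v$ be the set of minimizers of~$F_v$ in~$S$.
Being a vertex means that $v$ is the only point~$\lambda$ at which the rows of $Q\lambda\geq d$ that are tight at~$v$ hold with equality and $F_\lambda$ is constant on~$S_v$.
Let $x$ be the member of~$S_v$ that was inserted last.
When $x$ was marked, the minimizers at~$v$ were already exactly~$S_v$.
So $v$ was then a vertex of the cell of~$x$, and $v\in V$.
\end{proof}

\section{Dependence on the Number of Inequalities}

A more careful choice of the multipliers lowers the exponent of~$m$ to $\lfloor p/2\rfloor$, compared with $\lfloor p/2\rfloor\lceil p/2\rceil$ in~\cite{source}.

\begin{proposition}
If $\Lambda$ is a polytope, then Lemma~\ref{lem:classes} and Theorem~\ref{thm:size} hold with the bound $\bigO(m^{\lfloor p/2\rfloor}(L/\varepsilon)^{p+1})$.
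\end{proposition}
\begin{proof}
Let $\Lambda'$ arise from~$\Lambda$ by the lexicographic perturbation that replaces each~$d_i$ by $d_i-\delta^i$, for sufficiently small $\delta>0$.
At each vertex of~$\Lambda'$, the set~$B$ of tight rows has exactly~$p$ elements, since $p+1$ tight rows would make~$\delta$ a root of one of finitely many non-zero polynomials.
Moreover, the unperturbed point $v_B\coloneqq Q_B^{-1}d_B$ lies in~$\Lambda$, since a violated inequality would remain violated for small~$\delta$.
There are $\bigO(m^{\lfloor p/2\rfloor})$ such sets~$B$.

For $x\in\Xpol$, let $B$ belong to a vertex of~$\Lambda'$ that minimizes $\lambda\mapsto F_\lambda(x)$.
By linear programming duality, the gradient of this function is $\sum_{i\in B}y_iq_i$ with $y_i\geq0$.
Therefore,
\[
F_\lambda(x)=F_{v_B}(x)\,\sigma_0(\lambda)+\sum_{i\in B}y_i\,\sigma_i(\lambda).
\]
Since $F_{v_B}(x)\geq0$, this is a non-negative basic solution of~\eqref{eq:farkas}, and we may use it as~$y(x)$.
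Each set~$B$ then accounts for at most $(2\beta/\varepsilon+3)^{p+1}$ signatures.
\end{proof}

\end{document}
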